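# The Sample Exponent of Efficient Learning for Hidden Markov Models over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Summary

We ask how much data a polynomial-time algorithm needs to learn a hidden Markov model with a fixed number $k$ of states and a large number $m$ of symbols. With unlimited computation, about $m$ sequences suffice. We give a polynomial-time algorithm whose sample size grows as $m^{\max\{1,(k-1)/2\}}(\log m)^3$. It returns a $k$-state model that is accurate in total variation, and it needs no rank, separation or mixing condition. Under the standard hardness conjecture for noisy XOR, the exponent cannot be lowered for any $k$. For low-degree tests the lower bound is unconditional. A polynomial gap between statistical and computational sample sizes therefore appears at exactly four states. For probabilistic automata, which emit on transitions, the exponent is $\max(1,k/2)$.

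## 1. INTRODUCTION

Two examples show why the size of the alphabet matters.

*Example 1.* A text is generated by a Markov chain on a few word classes, each with its own distribution over a large vocabulary. If the model is well conditioned, the frequencies of adjacent pairs reveal the subspace spanned by these distributions.

*Example 2.* Each symbol carries an unknown sign. Any two positions of the sequence are independent, but the product of the signs at three consecutive positions is biased. Pair frequencies now carry no information about the signs. Four hidden states are enough to generate such a process.

Both models have $O(m)$ parameters. In general, minimum-distance selection from a grid learns the law of $T$ symbols to accuracy $\varepsilon$ from $O\{\varepsilon^{-2}m\log(mT/\varepsilon)\}$ sequences when $k$ is fixed (Devroye & Lugosi, 2001; see also Abe & Warmuth, 1992). This takes time exponential in $m$. Our aim is to find, for each $k$, the smallest power of $m$ that suffices in polynomial time.

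Existing efficient methods impose conditions on the model. Mossel & Roch (2006) and Hsu et al. (2012) assume full rank, and their bounds depend on determinants or singular values. Huang et al. (2016) treat generic models through longer windows. Their bound depends on a singular value that can be arbitrarily small, and they leave the general sample complexity open. Huang et al. (2018) and Jain & Orlitsky (2020) recover low-rank probability matrices from nearly linear samples, which covers the pair frequencies of Example 1 but does not help in Example 2.

On the negative side, noisy parity makes learning hard when the number of states grows or the transitions vary with time (Kearns et al., 1994; Mossel & Roch, 2006). The closest work on large alphabets is by Sharan et al. (2018), who use planted constraint satisfaction to show that efficient prediction with average error $\varepsilon$ can require $m^{\Omega(\varepsilon^{-1}\log k)}$ observations. Han et al. (2024) obtain related barriers. These results show that a gap exists. They do not give its size at a specified $k$, or the value of $k$ at which it begins.

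We show that the exponent is $\max\{1,(k-1)/2\}$, the lower bound being conditional on the noisy XOR conjecture. For comparison, the classical window that identifies a $k$-state model has length $2k-1$ (Paz, 1971). Tabulating its law costs $m^{2k-1}$ sequences, and the usual tensor completion rate for a table of that order is $m^{k-1/2}$. Our algorithm groups the symbols into cells and repeatedly refines the grouping. We prove that, for $k\ge3$, a defect of the grouping can always be detected by reading only $k-1$ symbols exactly, together with the cells of the others. For the lower bound we construct a $k$-state model that hides a parity of $k-1$ symbols.

Several tools come from earlier work. Pairing observations that share a coordinate is the usual device for refuting random constraints of odd arity (Coja-Oghlan et al., 2007; Allen et al., 2015; Barak & Moitra, 2016; Abascal et al., 2021). Guédon & Vershynin (2016) use Grothendieck's inequality to handle sparse random matrices. Recovering directions one at a time, conditionally on those already found, has a counterpart for Gaussian multi-index models in Damian et al. (2025).

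## 2. FORMULATION OF THE LEARNING PROBLEM

Fix $k\ge2$ and put $L=2k-1$. The alphabet is $[m]=\{1,\ldots,m\}$, with $m\ge2$. The letters $C$ and $c$ denote positive constants that depend only on $k$ and may change from line to line. For any array, $\|\cdot\|_1$ is the sum of the absolute entries. For a matrix, $\|A\|$ is the spectral norm and
$$\|A\|_\square=\max\{u^{\rm T}Av:\ \|u\|_\infty\le1,\ \|v\|_\infty\le1\}.$$

A *probabilistic automaton* with $k$ states consists of a probability row vector $\nu$ and nonnegative $k\times k$ matrices $M(a)$, $a\in[m]$, whose sum $Q$ is stochastic. For a word $w=a_1\cdots a_t$, write $M_w=M(a_1)\cdots M(a_t)$. The first $t$ symbols have law
$$P_t(w)=\nu M_w\mathbf 1 .$$
A *hidden Markov model* is the special case $M(a)=\mathrm{diag}\{G(\cdot,a)\}Q$, where $G$ is a stochastic $k\times m$ emission matrix. We treat the two classes together and define
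$$r=\begin{cases}\max(2,k-1)&\text{for hidden Markov models},\\ k&\text{for probabilistic automata}.\end{cases}$$

Let $\mathcal G$ be the set of the at most $k^2$ probability vectors $a\mapsto M(a)_{ij}/Q_{ij}$ with $Q_{ij}>0$, and let $\mathcal V\subset\mathbb R^m$ be their span. Given the path of hidden states, the symbols are independent and each has a law in $\mathcal G$.

The learner knows $k$, $m$, a target length $T$ and an accuracy $\varepsilon\in(0,1)$. It receives independent sequences and must return a model with $\|\widehat P_T-P_T\|_1\le\varepsilon$. Our algorithm reads only the first $L$ symbols of each sequence. Our lower bound allows sequences of any length.

## 3. SUFFICIENT PARTITIONS OF THE ALPHABET

**Definition 1.** A *coarsening* is a partition of $[m]$ into cells, together with a positive weight vector $\mu$. Writing $[a]$ for the cell of $a$, define operators on $\mathbb R^m$ by
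$$(\Pi g)(a)=\frac{\mu(a)}{\mu([a])}\sum_{a'\in[a]}g(a'),\qquad W=I-\Pi .$$
For $S\subset[L]$, the *residual* $R_S$ is the array obtained from $P_L$ by applying $W$ in the coordinates in $S$ and $\Pi$ in the others.

Thus $\Pi$ redraws a symbol within its cell. The $\ell_1$ operator norms of $\Pi$ and $W$ are at most $1$ and $2$. If $P_T$ is close to $\Pi^{\otimes T}P_T$, it suffices to learn the sequence of cells. The residual $R_S$ depends only on the joint law of the symbols in $S$ and the cells of the remaining symbols.

**Theorem 1.** *For any $k$-state model and any coarsening, suppose that $\|R_S\|_1\le\delta\le1$ whenever $1\le|S|\le r$. Then, for every $T\ge1$,*
$$\|P_T-\Pi^{\otimes T}P_T\|_1\le C\,T^{2k-1}\delta^{1/(k+1)} .$$

The constant depends neither on $m$ nor on the conditioning of the model. For hidden Markov models, the saving of one coordinate comes from a dichotomy. If $Q$ is nearly singular, there are too few dimensions to hide a dependence of order $k$ from all lower orders. If it is not, residuals of order two already reveal the defect.

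## 4. THE LEARNING ALGORITHM

The next lemma turns a large residual into a vector that nearly belongs to $\mathcal V$ and is poorly represented by the current coarsening. Put $d=k^2+1$.

**Lemma 1.** *There is a constant $c_1\in(0,1]$, depending only on $k$, with the following property. Take a coarsening with at most $J$ cells, a set $S$ with $1\le|S|\le r$, and $\eta\in(0,1/2)$. From*
$$C\,m^{r/2}J^{L}\eta^{-2}\log^3(mJ/\eta)$$
*sequences one can compute, in time polynomial in $m$, $J$ and $1/\eta$, a vector $g$ with $\|g\|_1\le1$ such that, with probability at least $1-2^{-L}/(20d)$,*
$$\min_{v\in\mathcal V}\|g-v\|_1\le\eta,\qquad \|Wg\|_1\ge c_1\|R_S\|_1^2-\eta. \tag{1}$$

Given $\delta\in(0,1)$, set $\theta=c_1\delta^2/2$ and $\eta=(\theta/3)^d/(3d)$. The algorithm keeps a list $g_1,\ldots,g_j$, which is initially empty.

*Step 1.* Set $\mu(a)=1/m+\sum_{i\le j}|g_i(a)|$. Put two symbols in the same cell if they have the same value of $\lfloor d\,g_i(a)/\{\eta\mu(a)\}\rfloor$ for every $i\le j$.

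*Step 2.* Apply Lemma 1, with fresh data, to each $S$ with $1\le|S|\le r$. If some output satisfies $\|Wg\|_1>\theta$, append one such output to the list and return to Step 1. Declare failure if the list reaches length $d$.

*Step 3.* If no output was appended, use fresh data and Lemma A3 to fit a $k$-state model to the sequence of cells. Return the model that draws a cell in this way and then draws a symbol from that cell with probability proportional to $\mu$.

**Theorem 2.** *Take $\delta=c(\varepsilon/T^{2k-1})^{k+1}$ with $c$ sufficiently small. For every $k$-state model, the algorithm uses at most*
$$C\,m^{r/2}(\log m)^3\,(T/\varepsilon)^{C}$$
*sequences of length $2k-1$ and runs in time $(mT/\varepsilon)^C$. With probability at least $9/10$, it returns a $k$-state model of the same class with $\|\widehat P_T-P_T\|_1\le\varepsilon$.*

In particular, hidden Markov models with two or three states are learned from a nearly linear number of sequences. This is optimal in $m$ up to logarithms, since even one distribution on $[m]$ requires order $m$ observations. The exponent of $T/\varepsilon$ in our proof is polynomial in $k$, and we make no claim that it is sharp.

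## 5. A MATCHING LOWER BOUND

Let $m$ be even and identify the symbols with pairs $(i,b)\in[m/2]\times\{-1,1\}$. For $\sigma\in\{-1,1\}^{m/2}$, put $v_\sigma(i,b)=b\sigma_i$. A *noisy $r$-XOR tuple* is a draw from the law
$$m^{-r}\{1+\tfrac12v_\sigma(a_1)\cdots v_\sigma(a_r)\}. \tag{2}$$

**Assumption 1.** Let $r\ge3$ and $\alpha<r/2$. No randomized polynomial-time algorithm distinguishes, for all large even $m$ and with both error probabilities at most $1/3$, between $O(m^\alpha)$ independent uniform tuples and the same number of tuples from (2), where $\sigma$ is hidden and uniformly distributed.

This is the noisy XOR, or sparse parity, conjecture, stated here with variables drawn with replacement. See Alekhnovich (2003) and Barak & Moitra (2016) for versions of it. Feldman et al. (2018) and Kothari et al. (2017) give supporting lower bounds for statistical and sum-of-squares algorithms.

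A function of the data has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ observed symbols. Bounds for such tests are a standard form of evidence for hardness (Hopkins, 2018).

**Theorem 3.** *Let $r\ge3$, so that $k=r+1$ for hidden Markov models and $k=r$ for probabilistic automata. There are $\varepsilon_k>0$ and stationary $k$-state models $P^\sigma$, with strictly positive parameters, such that $P^\sigma_r$ is at $\ell_1$ distance $3\varepsilon_k$ from the uniform law. Consider independent sequences of arbitrary lengths, with $n$ symbols in total.*

*(a) Under Assumption 1, no polynomial-time algorithm learns all $k$-state models at $T=r$ and $\varepsilon=\varepsilon_k$, with probability $9/10$, from $n=O(m^\alpha)$ symbols for any $\alpha<r/2$. This holds even if it may return any distribution that can be sampled or evaluated in polynomial time.*

*(b) Unconditionally, suppose that $nD^{r/2-1}=o(m^{r/2})$. Then, uniformly over functions of degree at most $D$ with mean zero and variance one under the uniform law, the mean under $P^\sigma$, averaged over $\sigma$, is $o(1)$.*

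Under Assumption 1, Theorems 2 and 3 give the following optimal exponents of $m$.

| Number of states | 2 | 3 | 4 | 5 | $k\ge3$ |
|---|---|---|---|---|---|
| Unlimited computation | 1 | 1 | 1 | 1 | 1 |
| Hidden Markov models, polynomial time | 1 | 1 | 3/2 | 2 | $(k-1)/2$ |
| Probabilistic automata, polynomial time | 1 | 3/2 | 2 | 5/2 | $k/2$ |

## APPENDIX 1

### Standard results used in the proofs

*Fact 1* (Auerbach's lemma and the Hahn–Banach theorem). For an $s$-dimensional subspace $V\subset\mathbb R^m$, there are $\phi^1,\ldots,\phi^s\in[-1,1]^m$ such that $\|v\|_1\le\sum_i|\langle\phi^i,v\rangle|$ for all $v\in V$.

Suppose that the fibres of an array $R$ in coordinate $t$ lie in a subspace $V_t$, for each $t$. Applying Fact 1 to one coordinate at a time gives
$$\|R\|_1\le\sum_{i_1,i_2,\ldots}|\langle R,\phi_1^{i_1}\otimes\phi_2^{i_2}\otimes\cdots\rangle|. \tag{A1}$$
The sum has $\prod_t\dim V_t$ terms, and the test vectors depend only on the subspaces.

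*Fact 2* (Alon & Naor, 2006). There are an absolute constant $c_0>0$ and a deterministic polynomial-time algorithm which, given a rational matrix $A$, finds a sign vector $v$ with $\|Av\|_1\ge c_0\|A\|_\square$.

*Fact 3* (Tropp, 2012, 2016). Let $S_i$ be independent centred $d_1\times d_2$ random matrices. Put $v=\max(\|\sum ES_iS_i^{\rm T}\|,\|\sum ES_i^{\rm T}S_i\|)$. If $\|S_i\|\le b$ for all $i$, then
$$\mathrm{pr}\Big(\Big\|\sum S_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\{-t^2/(2v+2bt/3)\}.$$
Without the boundedness condition, there is an absolute constant $C_0$ such that
$$E\Big\|\sum S_i\Big\|\le C_0\Big[\{v\log(d_1+d_2)\}^{1/2}+\log(d_1+d_2)\,(E\max_i\|S_i\|^2)^{1/2}\Big].$$

*Fact 4* (John's theorem). Every norm on $\mathbb R^D$ lies between some Euclidean norm and $D^{1/2}$ times that norm.

## APPENDIX 2

### Proofs of the theorems

Lemmas A1–A5 are stated and proved in Appendix 3.

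**Proof of Theorem 1.** Let $WM$ and $\Pi M$ denote the results of applying these operators to each vector $a\mapsto M(a)_{ij}$. We first show that
$$\|R_S\|_1\le C\delta^{1/(k+1)}\qquad(\emptyset\ne S\subset[k]). \tag{A2}$$
This follows from the hypothesis except when $S=[k]$ and the model is a hidden Markov model with $k\ge3$. Consider that case.

For test vectors $\phi_t\in[-1,1]^m$ and any $S$,
$$\langle R_S,\phi_1\otimes\cdots\otimes\phi_L\rangle=\nu E_1\cdots E_L\mathbf 1, \tag{A3}$$
where $E_t=\sum_a\phi_t(a)(WM)(a)$ for $t\in S$, and $E_t=\sum_a\phi_t(a)(\Pi M)(a)$ otherwise. Taking $\phi_t\equiv1$ for some $t\notin S$ gives $E_t=Q$.

The fibres of $R_{[k]}$ lie in $W\mathcal V$ or $\Pi\mathcal V$. By (A1), some choice of tests gives
$$e:=|\nu B_1\cdots B_k\,b|\ge c\|R_{[k]}\|_1.$$
Here $B_t=E_t=\mathrm{diag}(f_t)Q$ with $\|f_t\|_\infty\le2$, and $b=E_{k+1}\cdots E_L\mathbf 1$ has $\|b\|_\infty\le1$. Define
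$$y_0=\nu Q,\quad s_0=\mathbf 1,\qquad y_j=\nu B_1\cdots B_j,\quad s_j=B_{j+1}\cdots B_kb\quad(1\le j\le k-1).$$

The $k\times k$ matrix $(y_is_j)$ has bounded entries, and its diagonal entries have absolute values $1,e,\ldots,e$. For $i<j$, the entry $y_is_j$, padded on the right with factors $Q$, has the form (A3) with $|S|=i+k-j\in[1,k-1]$. Hence $|y_is_j|\le\delta$. Every nonidentity permutation uses such an entry, so the determinant has absolute value at least $e^{k-1}-C\delta$. Each $y_i$ is a bounded row vector multiplied by $Q$, so this absolute value is also at most $C|\det Q|$. Therefore
$$e^{k-1}\le C(\delta+|\det Q|). \tag{A4}$$

For $1\le j\le k$, the number $\nu\,\mathrm{diag}(f_1)Q^jf_1=\nu B_1Q^{j-1}B_1\mathbf 1$ has the form (A3) with $S=\{1,j+1\}$. Its absolute value is thus at most $\delta$. By the Cayley–Hamilton theorem, $(\det Q)I$ is a combination of $Q,\ldots,Q^k$ with bounded coefficients. It follows that
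$$|\det Q|\sum_i\nu_if_1(i)^2\le C\delta.$$
Also $e\le C\sum_i\nu_i|f_1(i)|$, so the Cauchy–Schwarz inequality gives $|\det Q|\,e^2\le C\delta$. Multiplying (A4) by $e^2$, which is bounded, gives $e^{k+1}\le C\delta$. This proves (A2).

Now consider either class. For a cell $\gamma$, let $A(\gamma)=\sum_{a\in\gamma}M(a)$, and put
$$e(t,j)=\|(I^{\otimes t}\otimes W\otimes\Pi^{\otimes j})P_{t+1+j}\|_1=\sum_{|u|=t}\sum_a\sum_{|w|=j}|\nu M_u(WM)(a)A_w\mathbf 1|,$$
where $u$ ranges over words of symbols and $w$ over words of cells. For $t,j\le k-1$, write each $I$ as $\Pi+W$. The array is then a marginal of the sum of $R_S$ over the sets $S\subset[t+1]$ that contain $t+1$. By (A2), $e(t,j)\le C\delta^{1/(k+1)}$ in this range.

Apply Lemma A1 in $t$, for each fixed $j\le k-1$, with the matrices $M(a)$. Then apply it in $j$, for each fixed $t$, with the matrices $A(\gamma)^{\rm T}$. This gives
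$$e(t,j)\le C(t+1)^{k-1}(j+1)^{k-1}\delta^{1/(k+1)}\qquad(t,j\ge0).$$
The theorem follows from the identity $I^{\otimes T}-\Pi^{\otimes T}=\sum_{t=0}^{T-1}I^{\otimes t}\otimes W\otimes\Pi^{\otimes(T-1-t)}$. ∎

**Proof of Theorem 2.** In Step 1 the list has at most $k^2$ members and $|g_i|\le\mu$. There are therefore at most $J=\lceil2d/\eta+2\rceil^{k^2}$ cells. On each cell, $g_i/\mu$ varies by at most $\eta/d$, and $\Pi g_i/\mu$ is its $\mu$-weighted average. Since $\|\mu\|_1\le d$, every member of the list satisfies $\|Wg_i\|_1\le\eta$.

Lemma 1 is called at most $2^Ld$ times. With probability at least $19/20$, (1) holds at every call, and we work on this event.

Suppose that the list reaches length $d$. Its members are within $\eta$ of $\mathcal V$, whose dimension is less than $d$. Hence there are coefficients with $\max_i|a_i|=1$ and $\|\sum_ia_ig_i\|_1\le d\eta$. Let $W_j$ be the operator in use when $g_j$ was appended. Then $\|W_jg_i\|_1$ is at most $\eta$ for $i<j$, exceeds $\theta$ for $i=j$, and is at most $2$ for $i>j$. Applying $W_j$ to the sum gives
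$$\theta|a_j|\le\omega_j:=3d\eta+2\sum_{i>j}|a_i| .$$
Thus $\omega_{j-1}=\omega_j+2|a_j|\le(3/\theta)\omega_j$. We obtain $2\le\omega_0\le3d\eta(3/\theta)^d=1$, a contradiction.

The algorithm therefore reaches Step 3. At that point (1) gives $c_1\|R_S\|_1^2\le\theta+\eta\le c_1\delta^2$ for all $1\le|S|\le r$. Theorem 1 yields
$$\|P_L-\Pi^{\otimes L}P_L\|_1\le C\delta^{1/(k+1)}.$$

The sequence of cells follows a $k$-state model of the same class, with matrices $A(\gamma)$. By Hoeffding's inequality, $CJ^{2L}\delta^{-2}\log J$ sequences estimate all its length-$L$ probabilities to within $\delta J^{-L}$, with probability at least $19/20$. Lemma A3 then returns a model whose length-$L$ law has $\ell_1$ error at most $C\delta$. Drawing symbols within cells preserves this error and the model class. Hence $\|\widehat P_L-\Pi^{\otimes L}P_L\|_1\le C\delta$, and so $\|\widehat P_L-P_L\|_1\le C\delta^{1/(k+1)}$.

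Apply Lemma A1 in dimension $2k$, with matrices $M(a)\oplus\widehat M(a)$, vector $(\nu,-\widehat\nu)$ and seminorm $x\mapsto|x\mathbf 1|$. Marginalization does not increase the $\ell_1$ distance, so
$$\|\widehat P_T-P_T\|_1\le CT^{2k-1}\|\widehat P_L-P_L\|_1\le CT^{2k-1}\delta^{1/(k+1)}\le\varepsilon .$$
Finally, $1/\delta$, $1/\eta$ and $J$ are all at most $C(T/\varepsilon)^C$. This gives the stated sample size and running time. ∎

**Proof of Theorem 3.** Take the models of Lemma A4, with $\lambda$ rational and small enough for Lemma A5. By (A8), $P^\sigma_r$ is at $\ell_1$ distance $|\tau|\lambda^{r-1}$ from the uniform law. Call this distance $3\varepsilon_k$.

For (a), use Lemma A5 to convert the given tuples into sequences, and run the learner on them. The sequences follow either $P^\sigma$ or the uniform law, and both are $k$-state models. With probability at least $9/10$, the returned law on $[m]^r$ is within $\varepsilon_k$ of uniform in the uniform case, and at least $2\varepsilon_k$ away in the planted case. This law has only $m^r$ entries, so its distance from uniform can be computed, or estimated by sampling, in polynomial time. This contradicts Assumption 1.

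For (b), write the likelihood ratio of all $n$ symbols as $\sum_Sc_S\prod_{t\in S}v_\sigma(a_t)$. By (A8), $c_S=0$ unless $r$ divides $|S|$. By (A9), the squared coefficients of the blocks ending at any given position sum to at most one. Hence $\sum_{|S|=jr}c_S^2\le n^j/j!$.

Under the uniform law, $v_\sigma$ has mean zero. The term indexed by $S$ is therefore orthogonal to every function that omits a symbol of $S$. Let $\omega$ be the average of $m/2$ independent signs; this is the law of $E\{v_\sigma(a)v_{\sigma'}(a)\mid\sigma,\sigma'\}$ for independent $\sigma,\sigma'$. Project the $\sigma$-averaged likelihood ratio onto the centred functions of degree at most $D$. The projection has squared norm
$$\sum_{1\le|S|\le D}c_S^2\,E\omega^{|S|}\le\sum_{1\le j\le D/r}\frac{n^j}{j!}\Big(\frac{2jr}{m}\Big)^{jr/2}\le\sum_{j\ge1}\Big(\frac{CnD^{r/2-1}}{m^{r/2}}\Big)^j=o(1).$$
We used Khintchine's inequality, $E|\omega|^s\le(2s/m)^{s/2}$, and $j!\ge(j/{\rm e})^j$. The Cauchy–Schwarz inequality gives (b). ∎

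## APPENDIX 3

### Proofs of the technical lemmas

**Proof of Lemma 1.** Put $s=|S|$ and divide each sequence into three parts. Let $X$ consist of the symbols at $\max(1,\lfloor s/2\rfloor)$ positions of $S$, and let $Y$ consist of those at $\lfloor s/2\rfloor$ other positions of $S$. Let $Z$ consist of the remaining symbol in $S$, if there is one, and the cells at all positions outside $S$.

Each of $X$ and $Y$ takes at most $N=m^{\max(1,\lfloor s/2\rfloor)}$ values. The variable $Z$ takes at most $K$ values, where $K=mJ^L$ if $s\ge3$ is odd and $K=J^L$ otherwise. In every case $NK^{1/2}+K\le2m^{r/2}J^L$.

Let $p_z=\mathrm{pr}(Z=z)$, and let $P_z$ be the matrix of conditional probabilities of $(X,Y)$. Conditioning on the hidden path shows that $P_z$ is a mixture of products of members of $\mathcal G$. Each member is at most $k^2$ times the average of $\mathcal G$. Thus Lemma A2 applies with $\kappa=k^{2L}$. With the stated sample size and probability, it gives an estimate of
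$$\Gamma=\sum_zp_z\,P_z\otimes P_z$$
with $\|\widehat\Gamma\|_1\le1$ and $\|\widehat\Gamma-\Gamma\|_\square\le\eta'$, where $\eta'$ is a small constant multiple of $\eta$. The rows of $\Gamma$ are indexed by $(x,x')$ and its columns by $(y,y')$.

Let the superscript $\perp$ denote application of $W$ in every symbol coordinate of a matrix. Then $\|R_S\|_1\le2\sum_zp_z\|P_z^\perp\|_1$. The fibres of all the $P_z^\perp$ lie in $W\mathcal V$. By (A1), there are vectors $\phi,\psi$ with entries in $[-1,1]$, not depending on $z$, such that $\sum_zp_z|\phi^{\rm T}P_z^\perp\psi|\ge c\|R_S\|_1$. Jensen's inequality gives
$$\|\Gamma^\perp\|_\square\ge(\phi\otimes\phi)^{\rm T}\Gamma^\perp(\psi\otimes\psi)=\sum_zp_z(\phi^{\rm T}P_z^\perp\psi)^2\ge c\|R_S\|_1^2. \tag{A5}$$

Let the superscript $\circ$ denote application of $W$ in every symbol coordinate except the first one of the row index. Each application multiplies $\|\cdot\|_\square$ and $\|\cdot\|_1$ by at most two. Use Fact 2 to find a sign vector $\xi$ with $\|\widehat\Gamma^\perp\xi\|_1\ge c_0\|\widehat\Gamma^\perp\|_\square$. Reshape the vectors $\widehat\Gamma^\circ\xi$ and $\Gamma^\circ\xi$ into matrices $\widehat V$ and $V$, whose $m$ rows are indexed by that first symbol. The columns of $V$ lie in $\mathcal V$, and by (A5),
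$$\|\widehat V-V\|_1\le C\eta',\qquad \|WV\|_1=\|\Gamma^\perp\xi\|_1\ge c\|R_S\|_1^2-C\eta'.$$

Fact 1, applied to the columns, gives $\|WV\|_\square\ge k^{-2}\|WV\|_1$. Use Fact 2 again to find a sign vector $\xi'$ with $\|W\widehat V\xi'\|_1\ge c_0\|W\widehat V\|_\square$, and return $g=4^{-L}\widehat V\xi'$. At most $2L$ copies of $W$ were applied, so $\|g\|_1\le1$. Moreover, $g$ is within $C\eta'$ of $4^{-L}V\xi'\in\mathcal V$, and $\|Wg\|_1\ge c_1\|R_S\|_1^2-C\eta'$. Choosing $\eta'$ with $C\eta'\le\eta$ proves (1). ∎

The next lemma is a summed version of the uniform bound on matrix products conjectured by Epperlein & Wirth (2025, Conjecture L3); see Colbrook & Stepaniants (2026, Theorem 2.1) for its resolution. We include a proof because we need sums over words rather than maxima.

**Lemma A1.** *Let $(E_a)$ be finitely many $D\times D$ matrices with $\sup_t\sum_{|w|=t}\|E_w\|<\infty$. For a seminorm $F_0$ on row vectors, put $F_t(x)=\sum_{|w|=t}F_0(xE_w)$. Then*
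$$F_t(x)\le C_D\,t^{D-1}\max_{0\le j<D}F_j(x)\qquad(t\ge1),$$
*where $C_D$ depends only on $D$.*

The hypothesis holds for nonnegative matrices with a stochastic sum, and for their transposes.

*Proof.* We may assume that $F_0$ is a norm, by adding a small multiple of a norm and passing to the limit. Define $\mathcal TF(x)=\sum_aF(xE_a)$. This operation is linear and monotone in $F$, and $F_{t+1}=\mathcal TF_t$. For $\rho>1$ and $K\ge2$, the norms
$$A=\sum_{j\ge0}\rho^{-j}F_j,\qquad B=\sum_{j\ge0}K^{-j}F_j$$
satisfy $\mathcal TA\le\rho A$ and $\mathcal TB\le KB$.

By Fact 4 and simultaneous diagonalization, there are coordinates and numbers $0<\lambda_1\le\cdots\le\lambda_D$ such that
$$\|x\|_2\le A(x)\le D^{1/2}\|x\|_2,\qquad \|(x_i/\lambda_i)_i\|_2\le B(x)\le D^{1/2}\|(x_i/\lambda_i)_i\|_2 .$$
Let $A_i(x)=\min\{A(x-y):y_1=\cdots=y_i=0\}$ and $u_i=A_i/\lambda_i$. These are seminorms, $A_i$ increases with $i$, and $|x_i|\le A_i(x)\le D^{1/2}\|(x_1,\ldots,x_i)\|_2$. Consequently
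$$u_i\le D^{1/2}B,\qquad B\le D^{1/2}\sum_iu_i .$$

Let $y$ attain the minimum defining $A_i(x)$. For $j>i$ we have $|y_j|\le|x_j|+A_i(x)\le2A_j(x)$, so $B(y)\le2D^{1/2}\sum_{j>i}u_j(x)$. Hence
$$\mathcal Tu_i(x)\le\lambda_i^{-1}\mathcal TA(x-y)+D^{1/2}\mathcal TB(y)\le\rho\,u_i(x)+2DK\sum_{j>i}u_j(x).$$
The off-diagonal part of this system is strictly triangular, so its $D$th power vanishes. Iterating $t$ times gives $\mathcal T^tB\le C_D\rho^t(Kt)^{D-1}B$. Letting $\rho\downarrow1$,
$$F_t\le\mathcal T^tB\le C_D(Kt)^{D-1}B. \tag{A6}$$

Choose $K$, depending only on $D$, so that $C_D\sum_{j\ge D}K^{D-1-j}j^{D-1}\le1/2$. Substituting (A6) into the terms $j\ge D$ of the definition of $B$ gives $B\le\sum_{j<D}F_j+B/2$. Together with (A6), this proves the lemma. ∎

**Lemma A2.** *Let $X$ and $Y$ each take at most $N$ values, and let $Z$ take at most $K$ values, with probabilities $p_z$. Suppose that the conditional laws satisfy $P_z(x,y)\le\kappa\,\alpha(x)\beta(y)$ for probability vectors $\alpha,\beta$, which need not be known. Put $\Gamma=\sum_zp_zP_z\otimes P_z$. For $\eta,\zeta\in(0,1/2)$, from*
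$$C_{\kappa,\zeta}\,(NK^{1/2}+K)\,\eta^{-2}\log^3(NK/\eta)$$
*observations one can compute in polynomial time a matrix $\widehat\Gamma$ with $\|\widehat\Gamma\|_1\le1$ and $\mathrm{pr}(\|\widehat\Gamma-\Gamma\|_\square>\eta)\le\zeta$.*

*Proof.* Constants in this proof may depend on $\kappa$. By averaging $\alpha$ and $\beta$ with uniform laws and multiplying $\kappa$ by four, we may assume that $\alpha,\beta\ge1/(2N)$.

Put $q=\lceil N/K^{1/2}\rceil$ and draw $2qH$ observations, where $H\ge K$. For each $z$, divide the observations with $Z=z$, in order of arrival, into groups of $2q$, and discard the remainder. Let $\widehat P_h$ and $\widehat P_h'$ be the empirical laws of $(X,Y)$ in the two halves of group $h$. Define
$$\widehat\Gamma=H^{-1}\sum_h\widehat P_h\otimes\widehat P'_h .$$
There are at most $H$ groups, so $\|\widehat\Gamma\|_1\le1$.

Given all the values of $Z$, the mean of $\widehat\Gamma$ is $\bar\Gamma=\sum_z(H_z/H)P_z\otimes P_z$, where $H_z$ counts the groups with value $z$. The ratio $H_z/H$ is within $1/H$ of the empirical frequency of $z$. Therefore $E\|\bar\Gamma-\Gamma\|_1\le K/H+(K/H)^{1/2}$.

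Now condition on the values of $Z$. Let $U_h=\mathrm{diag}(\alpha)^{-1/2}\widehat P_h\,\mathrm{diag}(\beta)^{-1/2}$, and define $U_h'$ likewise. These matrices are independent. Since $\alpha\otimes\alpha$ and $\beta\otimes\beta$ are probability vectors,
$$\|\widehat\Gamma-\bar\Gamma\|_\square\le H^{-1}\Big\|\sum_h\{U_h\otimes U'_h-E(U_h\otimes U'_h)\}\Big\|. \tag{A7}$$

Each $U_h$ is an average of $q$ independent copies of a matrix $\Xi$ with the single nonzero entry $\{\alpha(X)\beta(Y)\}^{-1/2}$, at position $(X,Y)$. The bounds on $P_z$, $\alpha$ and $\beta$ give
$$\|\Xi\|\le2N,\qquad\|E\Xi\|^2\le\kappa,\qquad \|E\Xi\Xi^{\rm T}\|\le\kappa N,\qquad \|E\Xi^{\rm T}\Xi\|\le\kappa N.$$
Thus $\|EU_hU_h^{\rm T}\|$ and $\|EU_h^{\rm T}U_h\|$ are at most $\kappa+\kappa N/q\le2\kappa K^{1/2}$. By independence of the two halves, the sum in (A7) has variance parameter $v\le4\kappa^2KH$.

The first part of Fact 3 gives $\mathrm{pr}(\|U_h\|>CK^{1/2}t)\le2N\exp(-t)$ for $t\ge1$. Put $\Lambda=\log(2NH)$. A union bound and integration give
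$$\{E\max_h\max(\|U_h\|,\|U_h'\|)^4\}^{1/2}\le CK\Lambda^2 .$$
Apply the second part of Fact 3 to (A7), and add the bound for $\bar\Gamma-\Gamma$. We obtain
$$E\|\widehat\Gamma-\Gamma\|_\square\le C\{(K\Lambda/H)^{1/2}+K\Lambda^3/H\}.$$
Take $H$ to be a sufficiently large multiple of $K\eta^{-2}\log^3(NK/\eta)$, and use Markov's inequality. ∎

The following fitting step combines barycentric spanners (Awerbuch & Kleinberg, 2008) with enumeration of a small basis, in the manner of Feldman et al. (2008).

**Lemma A3.** *Let $P_L$ come from a $k$-state model on at most $J$ letters, and suppose that a table $\widetilde P$ satisfies $\max_w|\widetilde P(w)-P_L(w)|\le\eta<1/2$. In time $(J/\eta)^C$ one can find a $k$-state model of the same class whose length-$L$ probabilities are all within $C\eta$ of $P_L$.*

*Proof.* For each $0\le j\le L$, there are words $u_{j1},\ldots,u_{jk}$ of length $j$ such that every $M_w\mathbf 1$ with $|w|=j$ is a combination of the vectors $M_{u_{jl}}\mathbf 1$ with coefficients in $[-1,1]$. To see this, choose a basis of maximal volume in their span, apply Cramer's rule, and repeat words if necessary.

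Enumerate all choices of these words. Also enumerate vectors $b_{jl}$ on an $\eta$-grid in $[0,1]^k$, with $b_{0l}=\mathbf 1$. For hidden Markov models, enumerate in addition $Q'$ in an $\eta$-net of stochastic matrices. For each choice, seek a model $(\nu',M')$ and coefficients $c_{jail}\in[-1,1]$ such that
$$\Big\|M'(a)b_{ji}-\sum_lc_{jail}\,b_{j+1,l}\Big\|_\infty\le C\eta,$$
$$\Big|\widetilde P(h\,a\,u_{ji})-\sum_lc_{jail}\,\widetilde P(h\,u_{j+1,l})\Big|\le C\eta,$$
$$|\nu'b_{Li}-\widetilde P(u_{Li})|\le C\eta,$$
for all $j<L$, letters $a$, indices $i\le k$ and words $h$ of length $L-j-1$. This is a linear program. For hidden Markov models we write $M'(a)=\mathrm{diag}\{G'(\cdot,a)\}Q'$, which is linear in $G'$. The program is feasible when the words are the ones above, $b_{jl}$ approximates $M_{u_{jl}}\mathbf 1$, and $Q'$ approximates $Q$.

Take a solution of any feasible program. We claim that each word $w$ of length $j$ has coefficients $\gamma_l$, with $\sum_l|\gamma_l|\le k^j$, such that
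$$\Big\|M'_w\mathbf 1-\sum_l\gamma_lb_{jl}\Big\|_\infty\le C\eta,\qquad\Big|\widetilde P(hw)-\sum_l\gamma_l\widetilde P(hu_{jl})\Big|\le C\eta\quad(|h|=L-j).$$
For $j=0$, take $\gamma=(1,0,\ldots,0)$. To pass from $w$ to $aw$, replace $\gamma_l$ by $\sum_i\gamma_ic_{jail}$. Then use the first two constraints and the fact that $M'(a)$ does not increase the maximum norm. There are only $L$ steps, so the constants depend only on $k$. At $j=L$, the third constraint gives $|\nu'M'_w\mathbf 1-\widetilde P(w)|\le C\eta$. ∎

For the last two lemmas, a *block* is a set $I$ of $r$ positions, and its span is $s(I)=\max I-\min I$. A family of blocks is *admissible* if the intervals $[\min I,\max I]$ are disjoint.

**Lemma A4.** *Let $r\ge3$. For every sufficiently small rational $\lambda>0$, there are a stationary hidden Markov model with $r+1$ states and a stationary automaton with $r$ states, both with strictly positive parameters, whose laws have the form*
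$$P^\sigma_t(a_1\cdots a_t)=m^{-t}\sum_{\mathcal F}\prod_{I\in\mathcal F}\Big\{\tau\lambda^{s(I)}\prod_{j\in I}v_\sigma(a_j)\Big\}. \tag{A8}$$
*The sum is over admissible families in $[t]$, including the empty family. For the hidden Markov model, $\tau$ is a nonzero rational depending only on $r$. For the automaton, $\tau=\lambda$.*

*Proof.* Let $\nu$ be uniform. In both cases we construct vectors $\ell_0=\mathbf 1$ and $\ell_1,\ldots,\ell_{r-1}\in\ker\nu$, and matrices $Q$ and $F$, such that
$$Q\ell_0=\ell_0,\qquad Q\ell_j=\lambda\ell_j\ \ (j\ge1),\qquad F\ell_j=\lambda\ell_{j+1}\ \ (j\le r-2),\qquad F\ell_{r-1}=\tau\ell_0,$$
and such that the law of the model is $m^{-t}\nu\prod_{j=1}^t\{Q+v_\sigma(a_j)F\}\mathbf 1$.

These relations imply (A8). Expand the product and read each term from right to left. A term vanishes unless the number of factors $F$ is divisible by $r$. In that case their positions split uniquely into an admissible family, and each block contributes $\tau\lambda^{s(I)}$.

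For the automaton, choose any basis $\ell_1,\ldots,\ell_{r-1}$ of $\ker\nu\subset\mathbb R^r$, set $\tau=\lambda$, and let $M(a)=\{Q+v_\sigma(a)F\}/m$. Then $\sum_aM(a)=Q$ and $\nu Q=\nu$. As $\lambda\to0$, $Q\to\mathbf 1\nu$ and $F\to0$, so all entries are positive for small $\lambda$.

For the hidden Markov model, put $k=r+1$ and choose distinct rationals $x_1,\ldots,x_k\in(-1,1)$ with sum zero. Let $\chi(z)=\prod_i(z-x_i)$ and $p=\chi'/k$. Identify a polynomial $f$ of degree at most $r$ with the vector $\{f(x_i)/p(x_i)\}_{i\le k}$. Under this identification:

- the vector $\mathbf 1$ is the monic polynomial $p$;
- $\Delta=\mathrm{diag}(x_1,\ldots,x_k)$ is multiplication by $z$ modulo $\chi$;
- $\nu f=\sum_if(x_i)/\chi'(x_i)$ is the coefficient of $z^r$ in $f$, by Lagrange interpolation.

Put $h=\Delta p=zp-\chi$. It has degree exactly $r-1$, with leading coefficient $\sum_ix_i^2/k$. It is coprime to $p$, because $\chi$ has simple roots. Choose a rational $z_0$ with $z_0h(z_0)p(z_0)\ne0$, and set $\tau=z_0^{r-1}h(z_0)/p(z_0)$. The polynomial $z^{r-1}h-\tau p$ has degree $2r-2$ and a real root. It therefore has a monic real factor $\beta$ of degree $r-1$. A common root of $\beta$ and $h$ would be a root of $p$, so $\beta$ and $h$ are coprime. Define
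$$\ell_0=p,\qquad\ell_j=z^{j-1}h\bmod\beta\quad(1\le j\le r-2),\qquad\ell_{r-1}=(z^{r-2}h\bmod\beta)+\tau\beta .$$

Since $h$ is invertible modulo $\beta$, the polynomials $\ell_1,\ldots,\ell_{r-1},\beta$ form a basis of the polynomials of degree less than $r$, which is $\ker\nu$. Each of the polynomials
$$\Delta\ell_j-\ell_{j+1}\quad(0\le j\le r-2),\qquad \Delta\ell_{r-1}-\tau\ell_0$$
has degree less than $r$ and is divisible by $\beta$. For the last one, the terms $\tau z^r$ cancel and $z^{r-1}h\equiv\tau p$ modulo $\beta$. Each is therefore a scalar multiple of $\beta$.

Define $Q$ on the $\ell_j$ as above, set $Q\beta=0$, and put $F=Q\Delta$. The required relations hold. Also $Q\mathbf 1=\mathbf 1$, $\nu Q=\nu$, and $Q\to\mathbf 1\nu$ as $\lambda\to0$. Thus $Q$ is a positive stochastic matrix for small $\lambda$. Take $G(i,a)=\{1+x_iv_\sigma(a)\}/m$. The resulting law is
$$m^{-t}\nu\prod_j[\{I+v_\sigma(a_j)\Delta\}Q]\mathbf 1=m^{-t}\nu\prod_j\{Q+v_\sigma(a_j)F\}\mathbf 1,$$
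where we used $\nu Q=\nu$ and $Q\mathbf 1=\mathbf 1$. ∎

The random family in the next proof is an instance of the construction of Shearer (1985).

**Lemma A5.** *For sufficiently small rational $\lambda$, a sequence of any length $t$ with law (A8) can be generated in expected polynomial time from at most $t$ noisy $r$-XOR tuples, without knowledge of $\sigma$. The same procedure maps uniform tuples to a uniform sequence.*

*Proof.* Put $w(I)=2|\tau|\lambda^{s(I)}$ and $w(\mathcal F)=\prod_{I\in\mathcal F}w(I)$. At most $2^s$ blocks of span $s$ end at a given position. Hence, for small $\lambda$ and every $j$,
$$\sum_{I:\max I=j}2^{s(I)}w(I)\le\tfrac12. \tag{A9}$$

Let $Z_j=\sum_{\mathcal F}(-1)^{|\mathcal F|}w(\mathcal F)$, summed over admissible families in $[j]$. Then $Z_0=1$ and
$$Z_j=Z_{j-1}-\sum_{I:\max I=j}w(I)Z_{\min I-1}.$$
We have $Z_j\ge Z_{j-1}/2>0$ by induction. Indeed, the induction hypothesis gives $Z_{\min I-1}\le2^{s(I)}Z_{j-1}$, and (A9) then applies.

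For an admissible family $\mathcal F$ in $[t]$, define
$$\pi(\mathcal F)=\sum_{\mathcal F'\supset\mathcal F}(-1)^{|\mathcal F'|-|\mathcal F|}w(\mathcal F')=w(\mathcal F)\prod_{\gamma}Z_{|\gamma|}>0 .$$
Here $\mathcal F'$ is admissible, and $\gamma$ ranges over the gaps left by the intervals of $\mathcal F$. By inclusion–exclusion, $\sum_{\mathcal F'\supset\mathcal F}\pi(\mathcal F')=w(\mathcal F)$. Taking $\mathcal F$ empty shows that $\pi$ is a probability law.

This law can be sampled from left to right. The family is empty with probability $Z_t$, and its first block is $I$ with probability $w(I)Z_{\min I-1}$. Given $I$, the rest of the family has the same form on the positions after $\max I$. There are at most $t^r$ blocks, and all these probabilities are rational and computable in polynomial time.

Draw a family from $\pi$. Fill each block with a fresh tuple, reversing the sign of its first symbol if $\tau<0$, and fill the other positions uniformly. Uniform tuples give a uniform sequence. Tuples from (2) give the density
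$$\sum_{\mathcal F'}\pi(\mathcal F')\prod_{I\in\mathcal F'}\Big\{1+\frac{\mathrm{sign}(\tau)}2\prod_{j\in I}v_\sigma(a_j)\Big\}=\sum_{\mathcal F}w(\mathcal F)\prod_{I\in\mathcal F}\Big\{\frac{\mathrm{sign}(\tau)}2\prod_{j\in I}v_\sigma(a_j)\Big\}$$
with respect to the uniform law. This is (A8). ∎
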